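# Nonparametric Causal Inference with Prognosis-Dependent Missing Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for missing exposures usually let missingness depend on the realized outcome. When exposure goes unrecorded before the outcome occurs, it may instead depend on prognosis, meaning a subject's rank in the outcome distribution. We study this mechanism, leaving its dependence on rank unspecified. We show that treatment effects are identified for all continuous outcome distributions if and only if some exposure level has probability at least one half. Without covariates, we determine the minimax risk up to constants throughout the transition. At the threshold it is $n^{-1/4}$ for two exposure levels and $n^{-1/6}$ for three or more, so a balanced trial is the least favorable two-arm design. In that design we show that bounded variation of the missingness mechanism restores root-n estimation. Above the threshold we construct a covariate-adjusted estimator with second-order bias. Finally we apply the results to missing genetic instruments.

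## 1 Introduction

Exposure records are often incomplete for reasons tied to health. A frail participant skips the visit at which exposure is measured, and the same frailty later shows in an outcome obtained from a registry. The outcome has not caused the missingness, but the two share an unmeasured cause.

Most work on missing exposures assumes missingness at random given covariates and the realized outcome (Williamson et al., 2012; Zhang et al., 2016; Sundberg et al., 2026; see Wang et al., 2026, for a review). Kennedy (2020) gives the nonparametric efficiency theory. He distinguishes missingness before the outcome from missingness after it, and notes that a latent variable in his diagrams can be represented by the untreated potential outcome. He also remarks that independence of missingness and exposure, given covariates alone, does not identify effects. This raises a question: what can be learned when that latent variable drives the missingness?

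Existing alternatives do not settle this. Molinari (2010) gives bounds for missing treatments. Wen and McGee (2025) and Zuo and Yang (2026) let missingness depend on the exposure itself, but require it to be conditionally independent of the outcome, which excludes a shared cause.

We answer the question when prognosis is a scalar rank. The answer turns on the largest exposure probability. Without covariates, the minimax errors are as follows.

| Largest exposure probability | Two levels | Three or more levels |
|---|---|---|
| above 1/2 | $n^{-1/2}$ | $n^{-1/2}$ |
| equal to 1/2 | $n^{-1/4}$ | $n^{-1/6}$ |
| below 1/2 | cannot occur | not identified in general |

Several ingredients have precedents. Our assumption is a form of rank similarity (Chernozhukov and Hansen, 2005). It parallels changes-in-changes (Athey and Imbens, 2006), with missingness as the group and exposure as the period, except that one group has lost its period labels. Arellano and Bonhomme (2017) and Ghanem et al. (2024) use rank restrictions for missing outcomes. Our two-level arguments iterate a rank map, as do Torgovitsky (2015) and D'Haultfœuille and Février (2015). Bordes et al. (2006) invert an unbalanced location mixture by a geometric series, and our lower bounds draw on the role of Fourier zeros in deconvolution (Hall and Meister, 2007). To our knowledge, the identification threshold, the minimax rates, and the cube-root stability inequality behind them are new.

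## 2 Prognosis-Dependent Missingness

We first reduce the problem to a functional equation, then determine when that equation has a stable solution, and finally construct estimators.

### 2.1 Setup

The data are $n$ independent copies of $O=(X,R,RZ,Y)$. Here $X$ denotes covariates, $Z\in\{1,\dots,k\}$ is the exposure, $R$ indicates that it was recorded, and $Y\in[0,1]$ is the outcome. Define

$$
\begin{aligned}
\gamma_z(x)&=\mathbb P(Z=z\mid X=x), & F_z(y\mid x)&=\mathbb P(Y\le y\mid X=x,Z=z),\\
p(x)&=\mathbb P(R=1\mid X=x), & G_z(y\mid x)&=\mathbb P(Y\le y\mid X=x,Z=z,R=1),
\end{aligned}
$$

and $\mu(y\mid x)=\mathbb P(Y\le y\mid X=x)$. We assume that each $F_z(\cdot\mid x)$ has no atoms, and call $U=F_Z(Y\mid X)$ the rank. The targets are $\psi_z=\mathbb E(Y^z)$ and $\theta=\psi_1-\psi_2$. For some $\epsilon>0$ and all $z$, we assume:

- **(A1) Consistency.** $Y=Y^Z$.
- **(A2) $Z$-positivity.** $\gamma_z(X)\ge\epsilon$.
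- **(A3) $Z$-exchangeability.** $Z\perp Y^z\mid X$.
- **(A4) Rank-dependent missingness.** $\mathbb P(R=1\mid X,Z,Y)=\rho(X,U)$ for an unknown function $\rho$.
- **(A5) $R$-positivity.** $\rho\ge\epsilon$.

Assumption (A4) holds if each $Y^z$ is, given $X$, a strictly increasing function of a continuously distributed prognosis $T$, and $(T,R)\perp Z\mid X$. For example, $T$ could be the untreated outcome. The dependence of $R$ on $(X,T)$ is then arbitrary. It also holds, with no restriction on how the potential outcomes are linked, if $R\perp(Z,Y)\mid X$.

This mechanism is generally not missing at random. Fix $x$, and suppose that $\rho$ is continuous, that $F_1,F_2$ have positive densities, and that $F_2<F_1$ on $(0,1)$. Missingness at random would require $\rho\circ F_1=\rho\circ F_2$. Then $\rho$ is constant along the orbits of $F_2\circ F_1^{-1}$. These all tend to zero, so $\rho$ must be constant.

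We often suppress $x$. The key quantity is

$$\Delta=2\max_z\gamma_z-1,$$

and we write $\Delta_-=\max(-\Delta,0)$.

### 2.2 Identification & Minimax Theory

Our first result shows that restricting to complete cases distorts all exposure groups in the same way.

**Proposition 1.** *Under (A1)–(A5), $R\perp Z\mid X$, so $\gamma$ is identified. For each $x$ there is an increasing bijection $K$ of $[0,1]$, with Lipschitz constant at most $1/\epsilon$, such that $F_z=K\circ G_z$ for all $z$. Consequently*

$$\mu=\sum_z\gamma_z\,K\circ G_z,\qquad \psi_z=1-\mathbb E\int_0^1K\circ G_z\,dy.\tag{1}$$

*Proof.* The rank is uniform given $(X,Z)$. Thus $\mathbb P(R=1\mid X,Z)=\int_0^1\rho(u)\,du=p$, and

$$G_z(y)=p^{-1}\int_0^{F_z(y)}\rho(u)\,du.$$

Let $K$ be the inverse of $v\mapsto p^{-1}\int_0^v\rho$, so that $K'=p/(\rho\circ K)\le1/\epsilon$ almost everywhere. By (A1)–(A3), $F_z$ is the conditional distribution function of $Y^z$. ∎

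The only unknown in (1) is $K$. The next lemma measures how well the equation determines it, and requires no smoothness.

**Lemma 1.** *Let $G_1,\dots,G_k$ be atomless distribution functions on $[0,1]$, and let $D$ be a difference of two such functions. Put $a=\|D\|_\infty$ and $\delta=\|\sum_z\gamma_zD\circ G_z\|_\infty$. Then:*

1. *$\Delta a\le\delta$.*
2. *$a\le3\sqrt{\Delta_-}+(9\delta)^{1/3}$.*
3. *If $k=2$, then $a\le2\sqrt\delta$.*

*Proof.* Let level 1 be the most likely, and assume $a>0$. Define

$$V_m^\pm=\max_{0\le u_1\le\dots\le u_m\le1}\ \pm\sum_{i=1}^m(-1)^{i-1}D(u_i).$$

Let $V_m$ and $v_m$ be the larger and smaller of these two numbers, so that $V_0=0$ and $V_1=a$. An alternating sum of ordered values of a distribution function lies in $[0,1]$ when its last sign is positive. Hence $0\le v_m\le V_m\le\min(1,ma)$.

We first compare the two signs. Given ordered points $u_i$, take the quantiles $y_i=G_1^{-1}(u_i)$. Then $G_1(y_i)=u_i$, and each sequence $G_z(y_i)$ is ordered. Summing $\sum_z\gamma_zD\circ G_z$ over the $y_i$ with alternating signs gives

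$$\gamma_1V_m^\pm\le(1-\gamma_1)V_m^\mp+m\delta.$$

The case $m=1$ proves part 1. In general, with $e=\delta+\Delta_-a$, we obtain

$$V_m-v_m\le2m\delta-\Delta(V_m+v_m)\le2me.\tag{2}$$

Next take sequences attaining $V_m^+$ and $V_m^-$. Remove the smaller of their two first points from its sequence, and place it at the front of the other, keeping its sign. Both sequences remain ordered and alternating, and their lengths are now $m-1$ and $m+1$. Therefore

$$V_m+v_m\le V_{m-1}+V_{m+1}.\tag{3}$$

Together, (2) and (3) give $V_{m+1}-2V_m+V_{m-1}\ge-2me$. Summing twice,

$$1\ge V_m\ge ma-e(m^3-m)/3.$$

Choosing $m=\lceil2/a\rceil\le3/a$ yields $a^3\le9\delta+9\Delta_-a$, which implies part 2.

For part 3, change the sign of $D$ if needed so that $D(u_0)=a$ for some $u_0$. The sequence $u_{m+1}=G_2\{G_1^{-1}(u_m)\}$ is monotone. Put $b_m=(-1)^mD(u_m)$. Since $\gamma_1\ge1/2\ge\gamma_2$,

$$\gamma_2b_{m+1}\ge\gamma_1b_m-\delta\ge\gamma_1(b_m-2\delta),$$

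and by induction $b_m\ge a-2m\delta$ as long as the right side is nonnegative. Partial sums of the $b_m$ are alternating sums at ordered points. Thus $\delta>0$ and $1\ge\sum_{m\ge0}(a-2m\delta)_+\ge a^2/(4\delta)$. ∎

All our counterexamples come from one family of laws without covariates. Let $\Lambda$ be the distribution function with density $\ell(t)=1/(\pi\cosh t)$, and note that $|\ell'|\le\ell$. Choose increasing bijections $t_z$ of $\mathbb R$, an increasing bijection $H:\mathbb R\to(0,1)$, and a smooth function $B$ vanishing at $\pm\infty$ with $|B'|\le\ell/4$.

Draw $T$ from the density $\ell+B'$, and set

$$\mathbb P(R=1\mid T)=\frac{\ell(T)}{2\{\ell(T)+B'(T)\}}\in[2/5,2/3],\qquad Y^z=H\{t_z^{-1}(T)\}.$$

Draw $Z$ from $\gamma$, independently of $(T,R)$. Then (A1)–(A5) hold for $\epsilon\le\min(2/5,\min_z\gamma_z)$. On the scale $S=H^{-1}(Y)$ we have $F_z=(\Lambda+B)\circ t_z$, and the observed law is

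$$
\begin{aligned}
\mathbb P(R=1,Z=z,S\le s)&=\gamma_z\Lambda\{t_z(s)\}/2,\\
\mathbb P(R=0,S\le s)&=\sum_z\gamma_z(\Lambda/2+B)\{t_z(s)\}.
\end{aligned}\tag{4}
$$

**Lemma 2.** *For two choices of $(B,t_1,\dots,t_k)$, let $J=(F_1-F_2)-(\widetilde F_1-\widetilde F_2)$ on the scale $S$. There is a common $H$, with $\ell/2\le H'\le3\ell/2$, for which $|\theta-\widetilde\theta|\ge\frac14\int|J|\ell$.*

*Proof.* We have $\theta-\widetilde\theta=-\int JH'$. Let $b=\int\operatorname{sgn}(J)\ell$ and take $H'=\ell\{1\pm(\operatorname{sgn}J-b)/4\}$. For one choice of sign,

$$|\theta-\widetilde\theta|=\Big|\int J\ell\Big|+\frac14\Big|\int|J|\ell-b\int J\ell\Big|\ge\frac14\int|J|\ell.\qquad∎$$

We can now state the identification threshold.

**Theorem 1.** *Assume (A1)–(A5).*

*(a) Two laws with the same observed distribution satisfy $|\psi_z-\widetilde\psi_z|\le3\,\mathbb E\sqrt{\Delta_-(X)}$. If $\max_z\gamma_z(X)\ge1/2$ almost surely, every $F_z$ and $\psi_z$ is identified.*

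*(b) For every positive probability vector $\gamma$ with $\max_z\gamma_z<1/2$, there are two laws with exposure probabilities $\gamma$, the same observed distribution, and different values of $\theta$.*

*Proof.* For (a), the two laws share $\gamma$, $G_z$ and $\mu$. Apply Lemma 1 at each $x$, with $D=K-\widetilde K$ and $\delta=0$.

For (b), take a small $h>0$ and put

$$\zeta(t)=\ell(t)e^{it/h},\qquad B=\frac h8\operatorname{Im}\zeta,\qquad t_z(s)=s+h\alpha_z(\tanh s),$$

with functions $\alpha_z$ to be chosen. Then $|B'|\le\ell/4$. Writing $\tau=\tanh s$, we have

$$\zeta\{t_z(s)\}=\zeta(s)\Omega(\alpha_z),\qquad \Omega(\alpha)=\frac{e^{i\alpha}}{\cosh(h\alpha)+\tau\sinh(h\alpha)}.$$

By (4), replacing $B$ with zero leaves the observed law unchanged provided

$$\sum_z\gamma_z\Omega\{\alpha_z(\tau)\}=0\quad\text{for all }\tau\in[-1,1].\tag{5}$$

Each $\gamma_z$ is smaller than the sum of the others. Positive numbers with this property are the consecutive side lengths of a convex polygon inscribed in a circle (Pinelis, 2005). Its side directions $\alpha_z^0$ satisfy $\sum_z\gamma_ze^{i\alpha_z^0}=0$, which is (5) at $h=0$.

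Sides 1 and 2 are adjacent and hence not parallel, so the real Jacobian of (5) in $(\alpha_1,\alpha_2)$ is nonsingular at $h=0$. Keep the other angles fixed. The implicit function theorem and compactness of $[-1,1]$ give a smooth solution for small $h$, with

$$\|\alpha_z-\alpha_z^0\|_\infty+\|\alpha_z'\|_\infty=O(h).\tag{6}$$

In particular, each $t_z$ is an increasing bijection. For the laws built from $B$ and from zero,

$$J(s)=\frac h8\ell(s)\Big[\operatorname{Im}\big\{e^{is/h}(e^{i\alpha_1^0}-e^{i\alpha_2^0})\big\}+O(h)\Big].\tag{7}$$

Thus $\int|J|\ell\gtrsim h$ for small $h$, and Lemma 2 applies. ∎

The proof explains the number one half. An oscillation in the missingness mechanism reaches each exposure group with a different phase. The contributions can cancel in the pooled outcomes when the exposure probabilities form a closed polygon. At the threshold the polygon is flat, and Lemma 1 shows that exact cancellation is then impossible.

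Binary exposures always meet the condition. However, a multivalued exposure cannot simply be dichotomized, because pooling levels need not preserve (A4).

We next quantify the transition, in the model without covariates. Fix $k$ and $\epsilon\le1/(6k)$. Let $\mathcal P_\Delta$ contain the laws satisfying (A1)–(A5) in which level 1 is the most likely and $2\gamma_1-1=\Delta$. We take $|\Delta|\le1/3$, and allow $\Delta$ to depend on $n$. Define

$$
\mathcal R_n=\inf_{\widehat\theta}\sup_{\mathcal P_\Delta}\mathbb E|\widehat\theta-\theta|,\qquad
r_n=\begin{cases}
\min\{n^{-1/4},\,n^{-1/2}/\Delta\},&k=2,\ \Delta\ge0,\\
\min\{n^{-1/6},\,n^{-1/2}/\Delta\},&k\ge3,\ \Delta\ge0,\\
\max\{n^{-1/6},\,\sqrt{|\Delta|}\},&k\ge3,\ \Delta<0.
\end{cases}
$$

Constants in Theorems 2–4 depend only on $k$ and $\epsilon$.

**Theorem 2.** *We have $\mathcal R_n\gtrsim r_n$. This remains true if $\gamma$ is known and the outcome densities lie between suitable positive constants.*

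*Proof.* When $k\ge3$, give level 2 probability $(1-\gamma_1)/2$, and divide the same mass equally among levels $3,\dots,k$. Every pair of laws below shares $\gamma$. The density bounds follow from Lemma 2, since $t_z(s)-s$ and $\log t_z'$ will be uniformly bounded.

*Step 1: two nearly indistinguishable laws.* Let $\delta=n^{-1/2}$. Put $q=1$ if $k=2$ and $q=2$ otherwise. Take any $h\in(0,1]$ such that

$$\delta\le h\sigma,\qquad\text{where }\sigma=|\Delta|+h^q.$$

Define shifts $d_1=0$, $d_2=\pi h$, and $d_z=-\pi h$ for $z\ge3$. Let $\widetilde d_1=\delta$, and $\widetilde d_z=d_z$ otherwise. Write $\mathcal Mf=\sum_z\gamma_zf(\cdot+d_z)$, and define $\widetilde{\mathcal M}$ similarly.

Fix a smooth $w$ supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. For a small constant $c>0$, set

$$f(t)=\frac{ch}{\sigma}w(t)\sin(t/h),\qquad B=\widetilde{\mathcal M}f,\qquad\widetilde B=\mathcal Mf.$$

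The first law uses $B$ and $t_z(s)=s+d_z$. The second uses $\widetilde B$ and the shifts $\widetilde d_z$.

To check that these are valid laws, write

$$\widetilde B(t)=\frac{ch}{\sigma}\sin(t/h)\Big[\Delta w(t)-\sum_{z\ge2}\gamma_z\{w(t+d_z)-w(t)\}\Big].$$

The bracket and its first two derivatives are $O(\sigma)$. For $q=2$ this uses $\sum_z\gamma_zd_z=0$. Also $B-\widetilde B=\gamma_1\{f(\cdot+\delta)-f\}$. Since $\delta\le h\sigma$, it follows that

$$|B'|+|\widetilde B'|\lesssim c,\qquad |B''|+|\widetilde B''|\lesssim c/h.\tag{8}$$

Both functions are supported on $[-5,5]$, so their derivatives are bounded by $\ell/4$ for small $c$.

Translations commute, so $\mathcal MB=\widetilde{\mathcal M}\widetilde B$. The oscillating terms in (4) therefore agree exactly. The observed densities differ only on $\{R=1,Z=1\}$ and $\{R=0\}$, in each case by $\gamma_1\{\ell(s+\delta)-\ell(s)\}/2$. On both events the first density is at least $\gamma_1\ell(s)/4$.

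The likelihood ratio is thus within $4\delta$ of one, and the Kullback–Leibler divergence between the samples is at most 16. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) gives $\mathcal R_n\ge e^{-16}|\theta-\widetilde\theta|/8$.

*Step 2: separation.* Using $f=0$ in Step 1 gives $J=\Lambda-\Lambda(\cdot+\delta)$, so $\mathcal R_n\gtrsim\delta$ by Lemma 2. With the stated $f$,

$$J(s)=(B-\widetilde B)(s)-(B-\widetilde B)(s+\pi h)+O(\delta).$$

If $h\le1/25$ and $|s|\le1/4$, this equals

$$\frac{4c\gamma_1h}{\sigma}\sin\Big(\frac{\delta}{2h}\Big)\cos\Big(\frac{s+\delta/2}{h}\Big)+O(\delta).$$

As $\delta/(2h)\le1$, Lemma 2 gives $\mathcal R_n\ge c_1\delta/\sigma-C_1\delta$ for positive constants $c_1,C_1$. Combining the two bounds,

$$\mathcal R_n\gtrsim\delta/\sigma.\tag{9}$$

For $h>1/25$, (9) already follows from $\mathcal R_n\gtrsim\delta$. Choosing $h=\delta^{1/(q+1)}$ proves the theorem whenever $\Delta\ge-n^{-1/3}$.

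*Step 3: below the threshold.* It remains to show that $\mathcal R_n\gtrsim\sqrt{|\Delta|}$ for $\Delta<0$. We solve (5) with $h\asymp\sqrt{|\Delta|}$. Define $\eta_0\in(0,\pi/3]$ by $\cos\eta_0=\gamma_1/(1-\gamma_1)$, so that $\eta_0\asymp\sqrt{|\Delta|}$.

Take $\alpha_2=\pi-\eta$ and $\alpha_z=-\alpha_2$ for $z\ge3$, and put $b=h\alpha_2$. Equation (5) becomes

$$\Omega(\alpha_1)\cos\eta_0=N,\qquad N=\frac{\cos\eta\cosh b+i\tau\sin\eta\sinh b}{\cosh^2b-\tau^2\sinh^2b}.$$

The arguments agree if $\alpha_1=\arctan(\tau\tan\eta\tanh b)$. The moduli then agree if

$$|N|\{\cosh(h\alpha_1)+\tau\sinh(h\alpha_1)\}=\cos\eta_0.\tag{10}$$

The left side is smooth for $0\le\eta\le2\pi/5$, $|\tau|\le1$ and $|h|\le1$. It is even in $h$, and equals $\cos\eta$ at $h=0$. It therefore has the form $\cos\eta+h^2\Xi(\eta,\tau,h)$, for a smooth $\Xi$ that does not depend on $\Delta$.

Set $h=c_2\eta_0$, with $c_2$ a small absolute constant. On $|\eta-\eta_0|\le h$, the left side of (10) has $\eta$-derivative at most $-\eta_0/4$. At $\eta_0$ it differs from the right side by $O(h^2)$, which is less than $h\eta_0/4$. Hence this interval contains a unique root $\eta(\tau)$, and $|\eta'|\lesssim h^2/\eta_0\lesssim h$.

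Now (6) and (7) hold uniformly in $\Delta$, with $\alpha_1^0=0$ and $\alpha_2^0=\pi-\eta_0$. Lemma 2 gives two observationally identical laws whose effects differ by at least a constant times $h$. ∎

### 2.3 Estimation & Inference

A single estimator attains all of these bounds, without knowledge of $\Delta$. Let $\widehat\mu$ be the empirical distribution function of all outcomes. Let $\widehat\gamma_z$ and $\widehat G_z$ be the complete-case frequencies and distribution functions, defined arbitrarily for empty groups.

Among distribution functions $\overline K$ on $[0,1]$ with $\overline K(0)=0$ and Lipschitz constant at most $1/\epsilon$, let $\widehat K$ minimize

$$\Big\|\widehat\mu-\sum_z\widehat\gamma_z\,\overline K\circ\widehat G_z\Big\|_\infty.\tag{11}$$

Only finitely many values of $\overline K$ enter, so this is a linear program. Set $\widehat\psi_z=1-\int_0^1\widehat K\circ\widehat G_z\,dy$.

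**Theorem 3.** *Uniformly over $\mathcal P_\Delta$, we have $\mathbb E|\widehat\psi_z-\psi_z|\lesssim r_n$ for every $z$. Hence $\mathcal R_n\asymp r_n$.*

*Proof.* Let

$$\xi=\|\widehat\mu-\mu\|_\infty+\sum_z|\widehat\gamma_z-\gamma_z|+\epsilon^{-1}\max_z\|\widehat G_z-G_z\|_\infty.$$

Each complete-case group has probability at least $\epsilon^2$, so the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\xi\lesssim n^{-1/2}$.

For every $\overline K$, criterion (11) is within $\xi$ of its population version, which vanishes at $K$. Lemma 1 therefore applies to $D=\widehat K-K$ with $\delta\le2\xi$. Since $|\widehat\psi_z-\psi_z|\le\|D\|_\infty+\xi$, the result follows from Jensen's inequality and Theorem 2. ∎

With complete data, equal allocation is a standard way to reduce variance. Here any fixed imbalance between two arms gives a faster minimax rate. The least favorable mechanisms oscillate, though, and the next result shows how much oscillation is needed to harm a balanced trial.

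**Theorem 4.** *Let $k=2$ and $\Delta=0$. Restrict $\rho$ to have total variation at most $L$, where $L\ge1$. The minimax risk is then of order $\min(L,n^{1/4})/\sqrt n$.*

*Proof.* For the lower bound, use (9) with $h=\max(1/L,n^{-1/4})$. By (8), both mechanisms have total variation at most $1/h\le L$ when $c$ is small. In view of Theorem 3, it remains to construct an estimator with risk $O(L/\sqrt n)$.

Compute $\widehat\mu$ from half of the sample. In the other half, let $N$ be the smaller complete-case count, and compute $\widehat G_z$ from the first $N$ complete cases in group $z$. Report zero if $N=0$. Since $\mathbb E\min(1,N^{-1/2})\lesssim n^{-1/2}$, we may condition on $N\ge1$.

Fix $y_0$, and label the groups so that $\widehat G_1(y_0)\le\widehat G_2(y_0)$. Define

$$y_{m+1}=\min\{y\ge y_m:\widehat G_1(y)\ge\widehat G_2(y_m)\}.$$

Both functions have jumps of size $1/N$, so $\widehat G_1(y_{m+1})=\widehat G_2(y_m)$. The sequence becomes constant at an index $M\le N$ where $\widehat G_1(y_M)=\widehat G_2(y_M)$. Put

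$$\mathcal A_jg=g(y_0)+\sum_{m=1}^j(-1)^m\{g(y_m)-g(y_{m-1})\},\qquad\mathcal A=\mathcal A_M.$$

Estimate $F_1(y_0)$ by $\mathcal A\widehat\mu$, and $F_2(y_0)$ by $2\widehat\mu(y_0)-\mathcal A\widehat\mu$.

For $\widetilde\mu=(K\circ\widehat G_1+K\circ\widehat G_2)/2$, telescoping gives $\mathcal A\widetilde\mu=K\{\widehat G_1(y_0)\}$. Thus

$$\mathcal A\widehat\mu-F_1(y_0)=\mathcal A(\widehat\mu-\mu)+\mathcal A(\mu-\widetilde\mu)+(K\circ\widehat G_1-K\circ G_1)(y_0).$$

Given the $y_m$, the first term is a centered average of independent variables in $\{0,\pm1\}$, so its expected size is $O(n^{-1/2})$. The last term has expected size $O(N^{-1/2})$.

For the middle term, let $e_z=\widehat G_z-G_z$ and $K'=p/(\rho\circ K)$. Then

$$K\circ\widehat G_z-K\circ G_z=\kappa_ze_z,\qquad\kappa_z=\int_0^1K'\{(1-t)G_z+t\widehat G_z\}\,dt.$$

The argument of $K'$ is nondecreasing in $y$. Hence $\kappa_z$ is bounded by $1/\epsilon$ and has total variation at most $L/\epsilon^2$.

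The weights that $\mathcal A$ places on $y_0,\dots,y_M$ are $2(-1)^m$ for $m<M$, and $(-1)^M$ for $m=M$. The partial sums of these weights applied to $e_z$ are therefore within $\|e_z\|_\infty$ of $\mathcal A_je_z$. Summation by parts gives

$$|\mathcal A(\kappa_ze_z)|\lesssim L\Big(\max_j|\mathcal A_je_z|+\|e_z\|_\infty\Big).$$

Finally, $\mathcal A_je_z=e_z(y_0)+\int_{(y_0,y_j]}\chi\,de_z$, where $\chi=\sum_{m\ge1}(-1)^m\mathbf 1_{(y_{m-1},y_m]}$. The $y_m$ are stopping times when both samples are revealed in increasing order, so $\chi$ is predictable. By Lemma 3 in the Appendix, the middle term has expected size $O(L/\sqrt N)$. Integrating the estimates over $y_0$ completes the proof. ∎

In particular, root-n estimation is possible in a balanced trial if the recording probability is monotone or unimodal in prognosis.

We now return to general covariates, and assume $\Delta(X)\ge\epsilon$. The majority level $z^*$ may vary with $x$. Fix a target level $j$. At each $x$, let $S_z=G_{z^*}^{-1}\circ G_z$, and define a signed measure on $[0,1]$ by

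$$\nu=\frac1{\gamma_{z^*}}\sum_{m\ge0}(-\mathcal T)^m(S_j)_\#\mathrm{Leb},\qquad\mathcal T=\sum_{z\ne z^*}\frac{\gamma_z}{\gamma_{z^*}}(S_z)_\#,$$

where $\#$ denotes pushforward. The series has total variation at most $1/\Delta$. Since $\gamma_{z^*}(\nu+\mathcal T\nu)=(S_j)_\#\mathrm{Leb}$ and $G_{z^*}\circ S_z=G_z$, every bounded measurable $g$ satisfies

$$\sum_z\gamma_z\int g(G_z)\,d\nu=\int_0^1g(G_j)\,dy.\tag{12}$$

With $I(y)=\mathbf 1(Y\le y)$, define

$$
\begin{aligned}
\phi_j=1&-\int_0^1\Big\{K(G_j)+\frac{R\,\mathbf 1(Z=j)}{p\gamma_j}K'(G_j)(I-G_j)\Big\}\,dy\\
&-\int\Big[I-\mu-\frac Rp\big\{K(G_Z)+K'(G_Z)(I-G_Z)-\mu\big\}\Big]\,d\nu.
\end{aligned}
$$

Form $\widehat\phi_j$ from estimates $(\widehat p,\widehat\gamma,\widehat G,\widehat K)$ fitted on an independent sample, using $\widehat\mu=\sum_z\widehat\gamma_z\widehat K(\widehat G_z)$ and the corresponding $\widehat\nu$. We take $\widehat\gamma$ to be a probability vector, and $\widehat G_z$ and $\widehat K$ to be atomless distribution functions, with $\widehat K$ differentiable.

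Below, $\mathbb P_n$ is the sample average and $\|\cdot\|$ is the $L_2(\mathbb P)$ norm. For nuisance functions that also depend on $y$ or $u$, we first take the supremum over that argument.

**Theorem 5.** *Assume (A1)–(A5). Suppose that $\Delta,\widehat\Delta,\widehat p,\widehat\gamma_z\ge\epsilon$, that $K'$ is uniformly Lipschitz in $u$, that $\widehat K'$ is uniformly bounded, and that $\|\widehat\phi_j-\phi_j\|=o_{\mathbb P}(1)$. Put*

$$s_1=\max_z\big(\|\widehat G_z-G_z\|+\|\widehat\gamma_z-\gamma_z\|\big),\qquad s_2=\|\widehat p-p\|+\|\widehat K'-K'\|.$$

*Then*

$$\mathbb P_n\widehat\phi_j-\psi_j=(\mathbb P_n-\mathbb P)\phi_j+O_{\mathbb P}\{s_1(s_1+s_2)\}+o_{\mathbb P}(n^{-1/2}).$$

*In particular, if $s_1(s_1+s_2)=o_{\mathbb P}(n^{-1/2})$, then $\sqrt n(\mathbb P_n\widehat\phi_j-\psi_j)\rightsquigarrow N\{0,\operatorname{var}(\phi_j)\}$.*

*Proof.* Condition on $X$ and the training sample. Put $g_z=G_z-\widehat G_z$, $D=K-\widehat K$, and

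$$
\begin{aligned}
E_z&=K(G_z)-K(\widehat G_z)-\widehat K'(\widehat G_z)g_z,\\
Q&=\sum_z(\gamma_z-\widehat\gamma_z)\widehat K(\widehat G_z)+\sum_z\gamma_z\widehat K'(\widehat G_z)g_z.
\end{aligned}
$$

The second integrand in $\widehat\phi_j$ has conditional mean $\mu-\widehat\mu-pQ/\widehat p$. By (1), we also have $\mu-\widehat\mu-Q=\sum_z\gamma_z\{D(\widehat G_z)+E_z\}$. Applying the estimated version of (12) to $D$ gives

$$
\begin{aligned}
\mathbb E(1-\widehat\phi_j\mid X)-\int F_j\,dy={}&\Big(\frac{p\gamma_j}{\widehat p\,\widehat\gamma_j}-1\Big)\int\widehat K'(\widehat G_j)g_j\,dy-\int E_j\,dy\\
&+\int\Big\{\sum_z(\gamma_z-\widehat\gamma_z)D(\widehat G_z)+\sum_z\gamma_zE_z+\Big(1-\frac p{\widehat p}\Big)Q\Big\}\,d\widehat\nu.
\end{aligned}
$$

Here $|E_z|\lesssim\|D'\|_\infty|g_z|+g_z^2$ and $\|D\|_\infty\le\|D'\|_\infty$, and $\widehat\nu$ has total variation at most $1/\epsilon$. Cauchy–Schwarz bounds the bias by a constant times $s_1(s_1+s_2)$.

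At the true nuisances the same identity gives $\mathbb P\phi_j=\psi_j$. Finally, $(\mathbb P_n-\mathbb P)(\widehat\phi_j-\phi_j)=o_{\mathbb P}(n^{-1/2})$ by Chebyshev's inequality, applied conditionally on the training sample. ∎

The bias vanishes when $G$ and $\gamma$ are correct, whatever the errors in the missingness mechanism. Nuisance rates faster than $n^{-1/4}$ suffice for Wald intervals, as they do under missingness at random.

## 3 Application to Missing Instruments

Suppose now that $Z$ is a partially recorded instrument, and that a continuous treatment $A$ and outcome $Y$ are always observed. Assume (A1)–(A5) for each of them. This allows each to have its own prognosis, with missingness depending jointly on the two. For a binary instrument, Theorem 1 identifies its effects on both $A$ and $Y$, and hence the Wald ratio whenever its denominator is nonzero.

In Mendelian randomization, where instruments are often missing (Burgess et al., 2011), a genotype has three levels. The answer then depends on allele frequency.

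**Corollary 1.** *Consider a genotype in Hardy–Weinberg equilibrium with minor allele frequency $m\in(0,1/2]$, and no covariates. Its effects on $A$ and $Y$ are identified at every law in the model if and only if*

$$m\le1-1/\sqrt2\approx0.293\qquad\text{or}\qquad m=1/2.$$

*At $m=1/2$, the contrast between heterozygotes and either homozygote group has minimax risk of order $n^{-1/6}$.*

*Proof.* The genotype probabilities are $(1-m)^2$, $2m(1-m)$ and $m^2$. Their maximum is at least one half exactly in the stated cases, so Theorem 1 applies. At $m=1/2$ they are $(1/4,1/2,1/4)$, which is the allocation used in Theorem 2, up to labeling. Theorem 3 gives the matching upper bound. ∎

## 4 Discussion

When missingness follows prognosis, the complete cases reveal how exposure moves outcome quantiles, and the pooled outcomes constrain which subjects were selected. We have shown that these two sources always determine the treatment effect precisely when one exposure level holds at least half of the population. We have also found the minimax risk on both sides of that boundary.

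Assumption (A4) is substantive. It can fail when exposure reorders subjects in a way related to their missingness, and our arguments need a continuous outcome. Since it differs from missingness at random only in replacing the outcome's value by its rank, fitting both models offers a natural sensitivity analysis.

Three questions remain. First, our negative results concern worst-case laws, and some laws below the threshold are identified, such as those with all $G_z$ equal. It would be useful to characterize them. Second, at $\Delta=0$ our $n^{-1/6}$ lower bound uses minority levels that split into two groups of equal probability. For other fixed allocations, the proof with $q=1$ places the risk between $n^{-1/4}$ and $n^{-1/6}$, and we have not determined the exponent in general. Third, we do not claim that the variance in Theorem 5 is the efficiency bound.

## A Appendix

Theorem 4 uses the following consequence of the standard martingale representation of an empirical distribution function (Shorack and Wellner, 1986, Chapter 6).

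**Lemma 3.** *Let $\widehat G$ be the empirical distribution function of $N$ independent draws from an atomless $G$ on $[0,1]$, and put $e=\widehat G-G$. Let $\chi$ satisfy $|\chi|\le1$ and be predictable for the filtration generated by $\widehat G$ and any independent data. Then*

$$\mathbb E\sup_y\Big|\int_{(0,y]}\chi\,de\Big|\le\frac4{\sqrt N}.$$

*Proof.* The process

$$W(y)=\widehat G(y)-\int_0^y\frac{1-\widehat G}{1-G}\,dG$$

is a martingale with $\mathbb EW(1)^2=1/N$, and $de=dW-e\,dG/(1-G)$. Doob's inequality bounds the expected supremum of $|\int\chi\,dW|$ by $2/\sqrt N$. The remaining term contributes at most

$$\int\frac{\mathbb E|e|}{1-G}\,dG\le\frac1{\sqrt N}\int_0^1\sqrt{\frac u{1-u}}\,du=\frac{\pi}{2\sqrt N}.\qquad∎$$
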